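\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathrm E}
\newcommand{\dd}{\mathrm d}

\begin{document}
\title{The Capacity-Optimal Loading Factor of High-Resolution Receiver Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the capacity of the complex Gaussian channel under an average power constraint when each real dimension of the output passes through a $2K$-level uniform quantizer.
For a Gaussian codebook with nearest neighbor decoding, the loading factor that maximizes the generalized mutual information (GMI) is known to scale like $2\sqrt{\ln(2K)}$ at every signal-to-noise ratio (SNR).
We remove the restrictions on the codebook and the decoder.
Suppose that the SNR is bounded away from zero and that $M=2K/\sqrt{\mathsf{SNR}}\to\infty$.
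We prove that the capacity-optimal loading factor scales like $2\sqrt{\ln M}$.
We determine its square up to $o(1)$ and the minimum capacity loss up to $o(M^{-2})$.
Both formulas involve one function of one variable, which is defined by a variational problem and has explicit asymptotics at zero and at infinity.
In the same regime, the optimized GMI attains the minimum loss to first order if and only if $\ln\mathsf{SNR}=o(\ln K)$.
At a fixed SNR, it falls short of the optimized capacity by $(\ln2+o(1))\mathsf{SNR}/(6K^2)$ nats.
\end{abstract}

\section{Introduction}

A digital receiver observes its channel through an analog-to-digital converter.
Once the resolution of a uniform converter is fixed, the designer still has to set the gain in front of it.
Too much gain drives the converter into overload, and too little leaves most of its levels unused.
This choice is expressed by the \emph{loading factor} $L$, the one-sided range of the converter measured in standard deviations of its input.

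In source coding the tradeoff is well understood.
A step size $\ell$ causes a granular mean square error (MSE) of about $\ell^2/12$ \cite{Bennett48}.
For a Gaussian source and $2K$ levels, Hui and Neuhoff \cite{HN01} showed that the best loading factor grows like $2\sqrt{\ln(2K)}$.
Zhou, Pang and Zhang \cite{ZPZ} obtained the same law for communication, in the work closest to ours.
Building on \cite{Zhang12}, they fixed an independent and identically distributed (i.i.d.) Gaussian codebook and a nearest neighbor decoder, and maximized the generalized mutual information (GMI).
Their Theorem 4 gives the scaling law.
Their Theorem 5 locates the maximizer, up to $o(1)$, at the root of
\begin{align}\label{old}
L^2+6\ln L-\ln\frac{18}{\pi}=4\ln(2K).
\end{align}
An extended paper \cite{ZPZ2} identifies this maximizer with the MSE-optimal loading factor.
It does not depend on the signal-to-noise ratio (SNR).

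These results concern one transceiver architecture.
They leave open how much of the loss is forced by the converter, and whether a better transceiver would need a different gain.
Both are questions about capacity.
For a given quantizer, a capacity-achieving input can be taken to have finite support and can be computed numerically \cite{SDM09}.
Saturating and modulo quantizers were compared in \cite{WDC09}.
Dithered models were studied with infinitely many levels in \cite{Koch14}, and with finitely many levels and a peak constraint that suppresses overload in \cite{ASW26}.
To our knowledge, the asymptotic balance between overload and granular loss has not been determined for capacity.

In this paper we determine it, allowing all codebooks and all decoders.
Let $S$ denote the SNR, and suppose that $S$ is bounded away from zero and that $M=2K/\sqrt S\to\infty$.
Our main result, Theorem 3, states that every capacity-optimal loading factor satisfies
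\begin{align}\label{intro}
(L^*)^2=4\ln M-\ln(4\ln M)+2\ln\Psi\left(2\sqrt{\frac{\ln M}{S}}\right)+\ln\frac{18}{\pi}+o(1),
\end{align}
and that the resulting loss of capacity is $((L^*)^2+2+o(1))/(3M^2)$ nats per channel use.
The function $\Psi$ is defined in (\ref{Psi}).
It is positive and continuous, tends to one at zero, and behaves like $1/(2\beta^2)$ as its argument $\beta$ grows.
The SNR may be fixed or may grow with $K$ at any rate compatible with $M\to\infty$.
Thus the law of \cite{ZPZ} extends to capacity when $\ln S=o(\ln K)$, whereas $S=K^{2\alpha}$ with $0<\alpha<1$ shrinks the optimal range by the factor $\sqrt{1-\alpha}$.
Even at a fixed SNR, the precision of (\ref{intro}) separates the capacity optimum from the GMI optimum.

Our starting point is the divergence identity behind duality bounds on capacity \cite{LM03}.
The expansion inside a small cell is of the kind used in fine quantization theory \cite{Bennett48,Poor88}, and we make it uniform over the channel inputs.
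The main difficulty is overload, which the transmitter can reduce by reshaping the tails of its input.
We treat it by passing to a limit problem at the edge of the range.
A related half-line entropy problem, with a flat weight and a support constraint, was used for the unquantized peak-limited channel in \cite{FZGW26}.

Sec. II describes the model.
Sec. III decomposes the capacity loss and evaluates its parts.
Sec. IV-A gives the decay of the loss, Sec. IV-B optimizes the loading factor, and Sec. IV-C compares capacity with the GMI.
Sec. V concludes.

\emph{Notation}:
Rates are in nats.
The standard normal density is $\phi$, its upper tail is $Q$, and $*$ denotes convolution.
We fix $s_0>0$ and always assume $S\ge s_0$.
Limits are taken along arbitrary sequences of parameters, whose index is suppressed.
The symbols $c,c'$ denote positive constants that may change from line to line but do not depend on that index.
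We write $\eta(r)=r\ln r-r+1$, with $\eta(0)=1$ and $\eta(\infty)=\infty$.
For $r\ge0$ and real $y$,
\begin{align}\label{eta}
0\le\eta(r)\le(r-1)^2,\qquad ry\le\eta(r)+e^y-1 .
\end{align}

\section{System Model}

We use the memoryless channel of \cite{ZPZ},
\begin{align}\label{model}
q\big(g\,\mathrm{Re}(hX+W)\big)+\mathrm j\,q\big(g\,\mathrm{Im}(hX+W)\big),
\end{align}
with input $X$, a known gain $h\in\mathbb C$, independent noise $W\sim\mathcal N_{\mathbb C}(0,\sigma^2)$, and the average power constraint $\E|X|^2\le\sigma_x^2$.
The SNR is $S=|h|^2\sigma_x^2/\sigma^2$, and the unquantized capacity is $C=\ln(1+S)$.

\subsubsection{Uniform Quantizer and Capacity}
Let $\sigma_v^2=(|h|^2\sigma_x^2+\sigma^2)/2$.
The gain $g$ and the quantizer $q$ together place thresholds at $k\ell\sigma_v$, $|k|\le K-1$, on each real dimension of $hX+W$.
The loading factor is $L=K\ell$.
We denote the capacity of (\ref{model}) by $C_K(L)$, and put $C_K^*=\sup_{L>0}C_K(L)$.
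The output alphabet is finite, and the transition probabilities are continuous in $L$ uniformly in the input.
Hence $C_K(L)$ is continuous in $L$.

\subsubsection{The GMI Benchmark}
The following known result is used only in Sec. IV-C.

\textbf{Proposition 1} \cite[Theorem 1]{ZPZ}:
\emph{Let $q_\ell$ be the $2K$-level uniform quantizer with step $\ell$ and representation points $\pm(k-\frac12)\ell$, $1\le k\le K$, and let $G$ be standard normal.
The GMI of an i.i.d. complex Gaussian codebook with optimally scaled nearest neighbor decoding is the achievable rate}
\begin{align}\label{gmi}
I_{\rm GMI}(L)=C-\ln\big(1+\gamma(L)S\big),\qquad
\gamma(L)=1-\frac{(\E[Gq_\ell(G)])^2}{\E[q_\ell(G)^2]} .
\end{align}

\subsubsection{An Equivalent Real Channel}
As a channel with input $hX$, (\ref{model}) consists of two identical, independent real channels.
Capacity is concave in power, so an equal split of power is optimal.
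Normalize the noise of one real channel to $Z\sim\mathcal N(0,1)$, write its input as $\rho U$ with $\rho^2=S/(1+S)$, and multiply its output by $\rho$.
The quantizer then acts on
\begin{align}\label{real}
V=\rho^2U+\rho Z,\qquad \E U^2\le1+S .
\end{align}
We call an input satisfying this constraint \emph{admissible}.
The thresholds of $V$ are $k\delta$, $|k|\le K-1$, and the largest one is $T$, where
\begin{align}\label{par}
\delta=\ell\sqrt S,\qquad \lambda=L-\ell,\qquad T=\lambda\sqrt S,\qquad \beta=\frac{T}{S}=\frac{\lambda}{\sqrt S}.
\end{align}
If $Y$ is the index of the cell containing $V$, then
\begin{align}\label{Lam}
C-C_K(L)=2\inf_{U\text{ admissible}}\Lambda,\qquad \Lambda:=\tfrac12\ln(1+S)-I(U;Y).
\end{align}

Let $p$ and $p_U$ be the densities of $\mathcal N(0,S)$ and $\mathcal N(0,1+S)$, and let $p(B)=\int_Bp$.
We represent the law of $U$ as $p_U(u)w(\dd u)$, where $w$ is a nonnegative measure.
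The Gaussian input corresponds to Lebesgue measure.
By Bayes' rule for that input, the joint law of $(U,V)$ for any input is
\begin{align}\label{joint}
p(v)\,\phi(u-v)\,w(\dd u)\,\dd v .
\end{align}
The advantage of this form is that its kernel $\phi(u-v)$ does not depend on $S$.

\section{Capacity Loss: Exact and Asymptotic Decomposition}

For a probability density $m$, define
\begin{align}
f_m(u)=\int m(t)\phi(u-t)\,\dd t,\qquad
j_m(u)=\int m(t)\phi(u-t)\ln\frac{\phi(u-t)}{f_m(u)}\,\dd t .
\end{align}
Then $j_m(u)/f_m(u)=D(\pi_u\|m)$, where $\pi_u(t)=m(t)\phi(u-t)/f_m(u)$.
Since $\phi<1$,
\begin{align}\label{jf}
0\le j_m\le f_m\ln(1/f_m)\le\sqrt{f_m}.
\end{align}
If $A$ has density $m$ and $G$ is an independent standard normal variable, then
\begin{align}\label{jint}
\int j_m(u)\,\dd u=I(A;A+G)\le\tfrac12\ln(1+\mathrm{Var}\,A).
\end{align}
When $m$ is the density $p$ conditioned on a cell $B$, we write $f_B,j_B$, and we put $r_B=\int f_B\,\dd w$.
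By (\ref{joint}), $r_B=\Pr(V\in B)/p(B)$, which is the $p$-weighted average of $w*\phi$ over $B$.

\textbf{Proposition 2}:
\emph{For every admissible input and every partition of the real line into finitely many intervals,}
\begin{align}\label{dec}
\Lambda=\Lambda_0+\sum_Bp(B)\left(\int j_B\,\dd w+\eta(r_B)\right),\qquad
\Lambda_0:=\frac{S(1+S-\E U^2)}{2(1+S)^2}\ge0 .
\end{align}
\emph{Moreover, $\Lambda\ge\Lambda_0+D(P_V\|p)$.}

\begin{IEEEproof}
Given $U=u$, the law of $V$ is $\mathcal N(\rho^2u,\rho^2)$.
Hence
\[
D(P_{V|U=u}\|p)=\tfrac12\ln(1+S)+\frac{S(u^2-1-S)}{2(1+S)^2},
\]
whose mean over $U$ is $\frac12\ln(1+S)-\Lambda_0$.
By the chain rule, this divergence is the divergence between the two laws of $Y$ plus the conditional divergence given $Y$.
The first part has mean $I(U;Y)+\sum_Bp(B)r_B\ln r_B$, and the second has mean $\sum_Bp(B)\int j_B\,\dd w$.
Since $\sum_Bp(B)r_B=1$, we obtain (\ref{dec}).
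The same mean also equals $I(U;V)+D(P_V\|p)$, and $I(U;V)\ge I(U;Y)$.
\end{IEEEproof}

For the uniform quantizer we group the nonnegative terms of (\ref{dec}) as
\begin{align}\label{split}
\Lambda=\Lambda_0+\Gamma+\Omega_++\Omega_-,\qquad
\Gamma:=\sum_{B\subset[-T,T]}p(B)\int j_B\,\dd w .
\end{align}
Here $\Omega_+$ consists of the term $p(B)\int j_B\,\dd w$ for the overload cell $(T,\infty)$ and the terms $p(B)\eta(r_B)$ for all cells on the positive half-line.
The quantity $\Omega_-$ is its mirror image.
Thus $\Gamma$ is the granular loss, while $\Omega_\pm$ include both the loss from overload and the cost of shaping the input to avoid it.

\subsection{Granular Loss}

The first lemma shows that a good input cannot appreciably change $\Gamma$.

\textbf{Lemma 1}:
\emph{Consider any finite interval partition in which $[-T,T]$ is tiled by cells of width $\delta$, where $T=\lambda\sqrt S$, $\lambda\to\infty$ and $\delta\lambda^5\to0$.
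Uniformly over admissible inputs,}
\begin{align}
\Gamma\le\frac{\delta^2}{24}\big(1+o(\lambda^{-2})\big).
\end{align}
\emph{Equality holds, in the same asymptotic sense, uniformly over admissible inputs with $\Lambda\le\lambda^{-3}$.}

\begin{IEEEproof}
Put $d_B=j_B/f_B$.
By (\ref{joint}), $\Gamma=\E[d_B(U);|V|<T]$, where $B$ is the cell containing $V$.

Fix $u$ and an inner cell $B$ with midpoint $v_B$, and let $a(v)=-(u-v)^2/2$.
Let $k(\theta)$ be the logarithm of the mean of $e^{\theta a}$ under $p$ conditioned on $B$.
Then
\[
d_B(u)=k'(1)-k(1)=\int_0^1\theta k''(\theta)\,\dd\theta ,
\]
and $k''(\theta)$ is the variance of $a$ under the density proportional to $pe^{\theta a}$ on $B$.
The logarithm of this density varies over $B$ by at most $\epsilon=\delta(T/S+|u-v_B|+\delta)$.
A variance is a minimum of mean squares, so $k''(\theta)$ lies within factors $e^{\pm\epsilon}$ of the variance of $a$ under the uniform law on $B$.
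The latter equals $\delta^2(u-v_B)^2/12+\delta^4/720$.
Therefore
\begin{align}\label{cell}
e^{-\epsilon}\le\frac{24\,d_B(u)/\delta^2}{(u-v_B)^2+\delta^2/60}\le e^{\epsilon}.
\end{align}

Let $N=U-V$.
From (\ref{real}),
\begin{align}\label{N}
N=\frac{U}{1+S}-\rho Z=\frac VS-\frac Z\rho,\qquad \E N^2=1-\frac{2\Lambda_0}{S}.
\end{align}
On $\{|V|<T\}$ we have $|N|\le c(\lambda+|Z|)$, because $S\ge s_0$, and $|V-v_B|\le\delta$.
On this event (\ref{cell}) gives
\[
\big|24\,d_B(U)/\delta^2-N^2\big|\le c\,\delta(\lambda+|Z|)^3e^{c\delta(\lambda+|Z|)} .
\]
The mean of the right side is $O(\delta\lambda^3)=o(\lambda^{-2})$.
Hence
\[
24\,\Gamma/\delta^2=\E[N^2;|V|<T]+o(\lambda^{-2}),
\]
and the upper bound follows from $\E N^2\le1$.

Now suppose $\Lambda\le\lambda^{-3}$, and let $\mathcal E=\{|V|\ge T\}$.
Apply the second inequality of (\ref{eta}) with $r=\dd P_V/\dd p$ and $y=1_{\{|v|\ge T\}}v^2/(4S)$, and integrate against $p$.
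By Proposition 2,
\[
\frac{\E[V^2;\mathcal E]}{4S}\le D(P_V\|p)+2\sqrt2\,Q(\lambda/\sqrt2)=O(\lambda^{-3}).
\]
It follows that $\Pr(\mathcal E)=O(\lambda^{-5})$ and $\E[Z^2;\mathcal E]\le\sqrt{3\Pr(\mathcal E)}=O(\lambda^{-5/2})$.
By (\ref{N}), $\E[N^2;\mathcal E]=o(\lambda^{-2})$.
Also $\E N^2=1-O(\lambda^{-3})$, since $\Lambda_0\le\Lambda$.
This proves the equality.
\end{IEEEproof}

\subsection{The Overload Function}

Near $T$, the density $p$ is approximately exponential with rate $\beta$.
This suggests the following definition.
For $\beta>0$, let $f_\beta,j_\beta$ correspond to the density $\beta e^{-\beta t}$ on $(0,\infty)$.
For a nonnegative locally finite measure $w$ on $\mathbb R$, put
\begin{align}\label{Psi}
F_\beta(w)=\int_{-\infty}^0\beta e^{-\beta t}\,\eta\big((w*\phi)(t)\big)\,\dd t
+\eta\left(\int f_\beta\,\dd w\right)+\int j_\beta\,\dd w,
\qquad \Psi(\beta)=\inf_wF_\beta(w).
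\end{align}
The first two terms measure the cost of shaping, and the third is the information lost in the overload cell.

\textbf{Lemma 2}:
\emph{Let $m(t)=m(0)e^{-\beta t-t^2/(2S)}$ be a probability density on $(0,\infty)$, where $\beta>0$ and $S=\infty$ (with $\rho=1$) is allowed.
Then, for all $u$ and $w$,}
\begin{align}
\frac{j_m(u)}{f_m(u)}&\ge-\ln\big(\sqrt{2\pi e}\,m(0)\big)+\beta\rho^2\max\{u-\beta,0\},\label{growth}\\
\eta\left(\int f_m\,\dd w\right)+\int j_m\,\dd w&\ge1-e^{-\inf_u j_m(u)/f_m(u)}\ge1-\sqrt{2\pi e}\,m(0).\label{onecell}
\end{align}
\emph{Moreover, $0<\Psi(\beta)\le\frac12\ln(1+\beta^{-2})$.}

\begin{IEEEproof}
The law $\pi_u$ is $\mathcal N(\rho^2(u-\beta),\rho^2)$ conditioned to be positive.
Its variance is at most one, so its differential entropy $\mathsf h(\pi_u)$ is at most $\ln\sqrt{2\pi e}$.
Its mean is at least $\rho^2\max\{u-\beta,0\}$.
Now (\ref{growth}) follows from
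\[
D(\pi_u\|m)\ge-\mathsf h(\pi_u)-\ln m(0)+\beta\int t\,\pi_u(t)\,\dd t .
\]
Inequality (\ref{onecell}) follows from $\min_{r\ge0}\{\eta(r)+rd\}=1-e^{-d}$.

The function $j_\beta/f_\beta$ is continuous and positive.
It diverges as $u\to\infty$ by (\ref{growth}).
It also diverges as $u\to-\infty$, because the variance of $\pi_u$ then tends to zero and $\mathsf h(\pi_u)\to-\infty$.
Its infimum is therefore positive, and (\ref{onecell}) gives $\Psi(\beta)>0$.
For the upper bound, take $w$ to be Lebesgue measure and use (\ref{jint}).
\end{IEEEproof}

To turn a nearly optimal $w$ in (\ref{Psi}) into a channel input, we must join it to the Gaussian input away from the edge.
This needs care, since $w$ can be far from Lebesgue measure even where $w*\phi$ is close to one.
Let $\mathcal W$ be the set of measures with a bounded density that, for some $R>0$, equals one on $(-\infty,-R)$ and zero on $(R,\infty)$.
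We identify such a measure with its density.

\textbf{Lemma 3}:
\emph{For each $\beta>0$, $\Psi(\beta)=\inf_{w\in\mathcal W}F_\beta(w)$.}

\begin{IEEEproof}
Let $H=L^2(\mathbb R,e^{-\beta t}\dd t)$, and let $H_-$ be the corresponding space on $(-\infty,0)$.
Translation by $y$ is strongly continuous on $H$ and has norm at most $e^{\beta|y|/2}$.
By (\ref{eta}) and generalized dominated convergence, the first term of $F_\beta(w)$ is a continuous function of $w*\phi-1\in H_-$.
Since $f_\beta(u)=\beta e^{\beta^2/2-\beta u}Q(\beta-u)$, (\ref{jf}) shows that the continuous functions $f_\beta$ and $j_\beta$ are bounded by $ce^{-\beta|u|/2}$.
We approximate a given $w$ with $F_\beta(w)<\infty$ in three steps.

\emph{Step 1: truncation on the right.}
For $t\le0$, (\ref{eta}) with $y=1$ gives
\[
\phi(1)\,w([t-1,t])\le\int_{t-1}^t(w*\phi)\le F_\beta(w)/\beta+e-1 .
\]
Also $\phi\le cf_\beta$ on $(0,\infty)$, and $\int f_\beta\,\dd w<\infty$.
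So the part of $w$ on $(0,\infty)$ contributes at most $ce^{-t^2/2}$ to $(w*\phi)(t)$ for $t<0$.
Thus $w*\phi$ is bounded on $(-\infty,0)$.
On a bounded range of $r$ we have $\eta(r)\ge c(r-1)^2$, and hence $w*\phi-1\in H_-$.

By dominated convergence, restricting $w$ to $(-\infty,R]$ changes $F_\beta$ by a vanishing amount as $R\to\infty$.
We may therefore assume that $w$ has uniformly bounded mass on all unit intervals.
Then $\xi=w*\phi-1$ is bounded on $\mathbb R$ and belongs to $H$.

\emph{Step 2: smoothing.}
Let $\phi_2=\phi*\phi$.
Polynomials are dense in $L^2(e^{\beta|y|}\phi_2(y)\dd y)$, since this measure has finite exponential moments.
Hence, for each integer $i\ge1$, there is a polynomial $P_i$ such that $P_i\sqrt{\phi_2}$ is within $1/i$, in $L^2(e^{\beta|y|}\dd y)$, of the square root of the uniform density on $[-1/i,1/i]$.
Normalizing $P_i^2\phi_2$ gives probability densities $k_i$ with
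\[
\int_{|y|>1/i}k_i(y)e^{\beta|y|}\,\dd y\to0 .
\]

A polynomial multiple of $\phi_2$ is a linear combination of derivatives of $\phi_2$.
So $k_i=\phi*a_i$, where $a_i$ is a linear combination of derivatives of $\phi$ and $\int a_i=1$.
The nonnegative density $w_i=w*k_i$ therefore satisfies
\[
w_i-1=\xi*a_i,\qquad w_i*\phi-1=\xi*k_i .
\]
The first identity shows that $w_i$ is bounded and that $w_i-1\in H$.
The second shows that $w_i*\phi-1\to\xi$ in $H$.

The functions $\int f_\beta(u+y)k_i(y)\,\dd y$ converge pointwise to $f_\beta(u)$ and are bounded by $c'e^{-\beta|u|/2}$, which is $w$-integrable.
The same holds for $j_\beta$.
Hence $F_\beta(w_i)\to F_\beta(w)$.

\emph{Step 3: joining.}
Fix $i$, and replace $w_i$ by one on $(-\infty,-R)$ and by zero on $(R,\infty)$.
The result lies in $\mathcal W$.
As $R\to\infty$, its difference from $w_i$ tends to zero in $H$, and also pointwise and boundedly.
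Convolution with $\phi$ is bounded on $H$, so the value of $F_\beta$ tends to $F_\beta(w_i)$.
\end{IEEEproof}

\subsection{Overload Loss}

In this subsection we consider uniform quantizers in the limit
\begin{align}\label{H}
S\ge s_0,\qquad L\to\infty,\qquad \delta L^5\to0 .
\end{align}
Then $\ell L\to0$, $\lambda\sim L$, $T\to\infty$ and $\delta\beta\to0$.
We also assume that $\beta\to\beta_0\in[0,\infty]$, and we put
\begin{align}\label{psi}
\psi=\begin{cases}1,&\beta_0=0,\\ \Psi(\beta_0),&0<\beta_0<\infty,\\ 1/(2\beta^2),&\beta_0=\infty.\end{cases}
\end{align}
If $\beta_0<\infty$, then $S=\lambda^2/\beta^2\to\infty$.

To study $\Omega_+$, shift both $u$ and $v$ so that the overload cell becomes $(0,\infty)$.
Define
\[
m(t)=\frac{p(T+t)}{Q(\lambda)}=m(0)e^{-\beta t-t^2/(2S)},\qquad m(0)=\frac{\beta\phi(\lambda)}{\lambda Q(\lambda)}\sim\beta .
\]
The restriction of $m$ to $(0,\infty)$ is a probability density, to which $f_m$ and $j_m$ now refer.
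For the shifted measure $w$, let $r=w*\phi$.
Let $\bar r$ be the step function that equals, on each inner cell, the $m$-weighted average of $r$.
Then
\begin{align}\label{edge}
\frac{\Omega_+}{Q(\lambda)}=\int_{-T}^0m(t)\,\eta(\bar r(t))\,\dd t+\eta\left(\int f_m\,\dd w\right)+\int j_m\,\dd w .
\end{align}

We record the limits of $m$, $f_m$ and $j_m$.
\begin{itemize}
\item If $\beta_0=0$, then $m\to0$ locally uniformly.
Also $f_m\le m(0)$, so $f_m$ and $j_m$ tend to zero uniformly by (\ref{jf}).
\item If $0<\beta_0<\infty$, then $m(t)\to\beta_0e^{-\beta_0t}$ locally uniformly on $\mathbb R$ and in $L^1(0,\infty)$.
Since $\phi$ and $\phi\ln\phi$ are bounded, $f_m\to f_{\beta_0}$ and $j_m\to j_{\beta_0}$ uniformly.
\item If $\beta_0=\infty$, let $A$ have density $m$ on $(0,\infty)$.
Then
\begin{align}\label{large}
\beta^2\,\mathrm{Var}\,A\to1,\qquad \beta^2j_m(u)\to\tfrac12u^2\phi(u)\quad\text{locally uniformly}.
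\end{align}
\end{itemize}
To verify (\ref{large}), note that $\beta A$ has density $(1+o(1))e^{-x-x^2/(2\lambda^2)}$, which gives the first limit.
Next, $j_m(u)=\phi(u)\big(\E\,\eta(\Theta)-\eta(\E\Theta)\big)$ with $\Theta=e^{uA-A^2/2}$.
At $\beta A=x$, the quantity $\beta(\Theta-1)$ tends to $ux$ and is bounded in absolute value by $(|u|x+x^2)e^{|u|x/\beta}$.
Since $\eta(r)\sim(r-1)^2/2$ as $r\to1$, (\ref{eta}) and dominated convergence give $\beta^2\E\,\eta(\Theta)\to u^2$ and $\beta^2\eta(\E\Theta)\to u^2/2$, locally uniformly in $u$.

The next lemma is the converse.
In the case $\beta_0=\infty$, its point is that an input with small shaping cost must look Gaussian near the edge.

\textbf{Lemma 4}:
\emph{Under (\ref{H}) and $\beta\to\beta_0$, every sequence of admissible inputs satisfies $\Omega_\pm\ge(1-o(1))Q(\lambda)\psi$.}

\begin{IEEEproof}
By symmetry it suffices to treat $\Omega_+$.
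For $\beta_0=0$, the claim follows from (\ref{onecell}) and (\ref{edge}).
Let $\beta_0>0$, and suppose that along a subsequence $\Omega_+/(Q(\lambda)\psi)$ converges to a number smaller than one.

\emph{Compactness.}
On $[-T,0]$ we have $m\ge m(0)$, so
\begin{align}\label{flat}
\int_{-T}^0\eta(\bar r(t))\,\dd t\le\frac{\Omega_+}{m(0)Q(\lambda)}=O(1).
\end{align}
Within an inner cell, $m$ varies by a factor of at most $e^{\delta\beta}\to1$.
By (\ref{eta}) and (\ref{flat}), the integrals of $r$ over any fixed compact interval in $(-\infty,0)$ are therefore bounded.
The function
\[
e^{t^2/2}r(t)=\int e^{tu}\phi(u)\,w(\dd u)
\]
is convex, so $r(t)$ is bounded along the sequence for each $t<0$.
In particular, the measures $w$ are bounded on compact sets.
Passing to a further subsequence, they converge vaguely to a measure $w_\infty$.

If $t_1<t_2<0$ and $t\in[t_1+\epsilon,t_2-\epsilon]$, then $e^{tu}\le e^{-\epsilon|u|}(e^{t_1u}+e^{t_2u})$.
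Hence the contribution of large $|u|$ to $r(t)$ is uniformly small.
It follows that $r\to w_\infty*\phi$ locally uniformly on $(-\infty,0)$.
Since $\delta\to0$, the same is true of $\bar r$.

\emph{The case $0<\beta_0<\infty$.}
By Fatou's lemma, the lower limit of the first term of (\ref{edge}) is at least the first term of $F_{\beta_0}(w_\infty)$.
Since $j_m\ge0$, vague convergence gives $\liminf\int j_m\,\dd w\ge\int j_{\beta_0}\,\dd w_\infty$.

For the middle term we bound two tails.
For $u<0$ we have $f_m(u)\le\phi(u)=e^{u+1/2}\phi(u+1)$.
Together with (\ref{growth}), this gives, for large $R$,
\[
\int_{u<-R}f_m\,\dd w\le e^{1/2-R}\,r(-1),\qquad
\int_{u>R}f_m\,\dd w\le\frac{1}{cR-c'}\int j_m\,\dd w .
\]
Both bounds tend to zero uniformly as $R\to\infty$, so $\int f_m\,\dd w\to\int f_{\beta_0}\,\dd w_\infty$.
Thus $\liminf\Omega_+/Q(\lambda)\ge F_{\beta_0}(w_\infty)\ge\Psi(\beta_0)$, a contradiction.

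\emph{The case $\beta_0=\infty$.}
Now the bound in (\ref{flat}) tends to zero.
By Fatou's lemma and continuity, $w_\infty*\phi=1$ on $(-\infty,0)$.
Equivalently,
\[
\int e^{tu}\phi(u)\,w_\infty(\dd u)=e^{t^2/2},\qquad t<0 .
\]
A two-sided Laplace transform on an open interval determines the measure, so $w_\infty$ is Lebesgue measure.
By (\ref{large}),
\[
\liminf\beta^2\int j_m\,\dd w\ge\frac12\int u^2\phi(u)\,\dd u=\frac12 ,
\]
which is again a contradiction.
\end{IEEEproof}

\textbf{Lemma 5}:
\emph{Under (\ref{H}) and $\beta\to\beta_0$, there are inputs with $\E U^2=1+S$ and $\Omega_\pm\le(1+o(1))Q(\lambda)\psi$.
If $\beta_0=\infty$, the Gaussian input has this property.}

\begin{IEEEproof}
For the Gaussian input, all terms involving $\eta$ vanish.
If $\beta_0=\infty$, the claim therefore follows from (\ref{jint}) and (\ref{large}).

Let $\beta_0<\infty$.
Fix $w_0\in\mathcal W$ with associated constant $R$, and put $\tau=\sqrt{1+S}$.
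In the original coordinates, take the symmetric density
\begin{align}\label{input}
w(u)=w_0(|u|-T)+\chi(u),\qquad
\chi=\chi_11_{\{|u|\le\tau\}}+\chi_21_{\{\tau<|u|\le2\tau\}} .
\end{align}
We choose the numbers $\chi_1,\chi_2$ so that $\int p_Uw=1$ and $\int u^2p_Uw=\tau^2$.

In the variable $u/\tau$, these conditions form a linear system with a fixed nonsingular matrix.
The function $w_0(|u|-T)-1$ is bounded and vanishes for $|u|/\tau<\lambda':=(T-R)/\tau$.
Moreover, $\lambda^2\ge\lambda'^2\ge\lambda^2-\beta^2-2R\beta$, so $Q(\lambda')=O(Q(\lambda))$.
Consequently $\chi_1,\chi_2=O(\lambda^2Q(\lambda))$.
Eventually $2\tau<T-R$, and then $w\ge0$.
Thus (\ref{input}) defines an input with $\E U^2=1+S$.

In the shifted coordinates, write $w=w_0+\zeta$.
The remainder $\zeta$ is uniformly bounded and supported on $u\le2\tau-T$, and $2\tau-T\to-\infty$.
It consists of the shifted $\chi$ and of a part supported on $u\le-2T+R$.
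Since eventually $T-R\ge\lambda$,
\begin{align}\label{rem}
\sup_{t\ge-T}|(\zeta*\phi)(t)|\le\sup|\chi|+cQ(T-R)=O(\lambda^2Q(\lambda)).
\end{align}

By Jensen's inequality, the first term of (\ref{edge}) is at most $\int_{-T}^0m\,\eta(r)$.
On a fixed interval $[-R',0]$, the functions $m$ and $r$ converge uniformly, the latter to $w_0*\phi$.
For $t\le-R'$ we have $|(w_0*\phi)(t)-1|\le cQ(|t|-R)$ and $m(t)\le ce^{c|t|}$.
Also $\int_{-T}^0m\le1/Q(\lambda)$.
By (\ref{eta}) and (\ref{rem}),
\[
\int_{-T}^{-R'}m\,\eta(r)\le c\int_{R'}^\infty e^{cy}Q(y-R)^2\,\dd y+O(\lambda^4Q(\lambda)).
\]
The last term tends to zero, and the integral on the right is arbitrarily small for large $R'$.

In the other two terms of (\ref{edge}), the densities $w$ are uniformly bounded, vanish on $(R,\infty)$, and converge pointwise to $w_0$.
By (\ref{jf}), both $f_m(u)$ and $j_m(u)$ are at most $\sqrt{\phi(\min\{u,0\})}$, so dominated convergence applies.
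Altogether,
\[
\limsup\frac{\Omega_+}{Q(\lambda)}\le
\begin{cases}\eta(0)=1,&\beta_0=0,\\ F_{\beta_0}(w_0),&0<\beta_0<\infty.\end{cases}
\]
In the second case, Lemma 3 and a diagonal choice of $w_0$ give the claim.
By symmetry, $\Omega_-=\Omega_+$.
\end{IEEEproof}

\section{High-Resolution Asymptotics of Capacity}

We now combine the estimates of Sec. III, first for a given quantizer and then for the best one.

\subsection{Decay of Capacity Loss}

Assume (\ref{H}) and $\beta\to\beta_0$.
The inputs of Lemma 5 have $\Lambda_0=0$.
By (\ref{split}) and Lemma 1, they give the upper bound in
\begin{align}\label{three}
C-C_K(L)=\frac{\delta^2}{12}\big(1+o(L^{-2})\big)+4Q(\lambda)\psi\,(1+o(1)).
\end{align}
This bound is $o(\lambda^{-3})$, so the infimum in (\ref{Lam}) may be restricted to inputs with $\Lambda\le\lambda^{-3}$.
For these inputs, Lemmas 1 and 4 give the matching lower bound.
Thus (\ref{three}) holds.
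It also determines the behavior of $\Psi$.

\textbf{Theorem 1}:
\emph{The function $\Psi$ is positive and continuous on $(0,\infty)$, and}
\begin{align}
\lim_{\beta\to0}\Psi(\beta)=1,\qquad \lim_{\beta\to\infty}2\beta^2\Psi(\beta)=1 .
\end{align}

\begin{IEEEproof}
Positivity is part of Lemma 2.
Let $\beta_n\to\beta_0\in[0,\infty]$, and let $\psi_n$ be given by (\ref{psi}) with $\beta=\beta_n$.

For fixed $n$, let $\lambda\to\infty$ with $S=(\lambda/\beta_n)^2$, and take $K$ so large that $\delta^2=o(Q(\lambda))$.
By (\ref{three}), $(C-C_K(L))/(4Q(\lambda))\to\Psi(\beta_n)$.
We can therefore choose one member of this sequence with
\[
S\ge s_0,\quad \lambda\ge n,\quad \delta L^5\le\frac1n,\quad \delta^2\le\frac{Q(\lambda)\psi_n}{n},\quad
\left|\frac{C-C_K(L)}{4Q(\lambda)\Psi(\beta_n)}-1\right|\le\frac1n .
\]
Applying (\ref{three}) to the chosen members as $n\to\infty$ gives $\Psi(\beta_n)/\psi_n\to1$.
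The three cases of (\ref{psi}) yield continuity and the two limits.
\end{IEEEproof}

Theorem 1 says that $(1+2\beta^2)\Psi(\beta)$ extends to a positive continuous function on $[0,\infty]$, equal to one at both ends.
In particular,
\begin{align}\label{slow}
\frac{c}{1+2\beta^2}\le\Psi(\beta)\le\frac{c'}{1+2\beta^2},\qquad
\frac{\Psi(\beta')}{\Psi(\beta)}\to1\quad\text{whenever }\frac{\beta'}{\beta}\to1 .
\end{align}

\textbf{Theorem 2}:
\emph{In the channel (\ref{model}), if $S\ge s_0$, $L\to\infty$ and $\ell\sqrt S\,L^5\to0$, then}
\begin{align}\label{decay}
C-C_K(L)=\frac{S\ell^2}{12}\big(1+o(L^{-2})\big)+4Q(L)\,\Psi\left(\frac{L}{\sqrt S}\right)(1+o(1)).
\end{align}

\begin{IEEEproof}
Every subsequence has a further subsequence on which $\beta$ converges in $[0,\infty]$, so that (\ref{three}) applies.
There $\psi\sim\Psi(L/\sqrt S)$ by Theorem 1, and $Q(\lambda)\sim Q(L)$ because $\ell L\to0$.
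\end{IEEEproof}

When $S=o(L^2)$, the overload term in (\ref{decay}) is asymptotic to $2S\phi(L)/L^3$.
When $S/L^2\to\infty$, it is asymptotic to $4Q(L)$ and no longer grows with the SNR.
In that case the proof of Lemma 5 shows that it suffices to truncate the Gaussian input at the edge and restore its mass and power.

\subsection{Capacity-Optimal Loading Factor: Asymptotics and Estimation}

The following is our main result.
Put
\begin{align}\label{Lhat}
M=\frac{2K}{\sqrt S},\qquad L_0=2\sqrt{\ln M},\qquad
\hat L^2=L_0^2-2\ln L_0+2\ln\Psi\left(\frac{L_0}{\sqrt S}\right)+\ln\frac{18}{\pi}.
\end{align}

\textbf{Theorem 3}:
\emph{In the channel (\ref{model}), let $K$ and $S$ vary so that $S\ge s_0$ and $M\to\infty$.
Then $C_K(L)$ eventually attains its maximum over $L>0$, and every maximizer $L^*$ satisfies}
\begin{align}\label{main1}
(L^*)^2=\hat L^2+o(1),\qquad \frac{L^*}{2\sqrt{\ln(2K/\sqrt S)}}\to1 .
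\end{align}
\emph{The minimum capacity loss is}
\begin{align}\label{main2}
C-C_K^*=\frac{\hat L^2+2+o(1)}{3M^2}.
\end{align}
\emph{More generally, if $L^2=\hat L^2+x$ with $x$ bounded, then}
\begin{align}\label{main3}
C-C_K(L)=\frac{\hat L^2+x+2e^{-x/2}+o(1)}{3M^2}.
\end{align}

\begin{IEEEproof}
By (\ref{slow}) and $S\ge s_0$, we have $\hat L^2=L_0^2+O(\ln L_0)$, so $\hat L\sim L_0$.
Let $J(L)=3M^2(C-C_K(L))$, and note that $\delta=2L/M$.
We consider three ranges of $L$.
In each range the estimate holds along every sequence of choices of $L$, and hence uniformly.

\emph{The range $L_0/2\le L\le2L_0$.}
Theorem 2 applies and gives
\[
J(L)=L^2+o(1)+12M^2\,\frac{\phi(L)}{L}\,\Psi\left(\frac{L}{\sqrt S}\right)(1+o(1)).
\]
By (\ref{Lhat}), $\phi(\hat L)=L_0/\big(6M^2\Psi(L_0/\sqrt S)\big)$.
With $x=L^2-\hat L^2$, we obtain
\begin{align}\label{profile}
J(L)=\hat L^2+x+2\theta e^{-x/2}+o(1),\qquad
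\theta=\frac{L_0\,\Psi(L/\sqrt S)}{L\,\Psi(L_0/\sqrt S)}\,(1+o(1)).
\end{align}
By (\ref{slow}), $\theta$ lies between two positive constants throughout this range, and $\theta\to1$ when $x$ is bounded.
This proves (\ref{main3}).

In particular, $J(\hat L)=\hat L^2+2+o(1)$.
By (\ref{profile}), any $L$ in this range with $J(L)\le J(\hat L)$ must have bounded $x$.
The function $x+2e^{-x/2}$ has its unique minimum, equal to $2$, at $x=0$.
Hence every minimizer of $J$ in this range has $x\to0$, and the minimum is $\hat L^2+2+o(1)$.

\emph{The range $L>2L_0$.}
Let $n=\lfloor L/(2L_0)\rfloor$, and divide each inner cell into $n$ equal cells.
Refining the quantizer cannot increase the loss.
The new step is $\delta'=2L'/M$, where $L'=L/n\in[2L_0,4L_0)$.
Apply Lemma 1 to the new cells in $[-T',T']$, where $T'=(K-1)\delta'$ and $\lambda'=T'/\sqrt S\sim L'$.
By (\ref{dec}), each admissible input of the refined channel has either $\Lambda>\lambda'^{-3}$ or $\Lambda\ge(1-o(1))\delta'^2/24$.
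In both cases $6M^2\Lambda\ge(1-o(1))L'^2$.
Thus $J(L)\ge(4-o(1))L_0^2$.

\emph{The range $L<L_0/2$.}
Keep the step $\ell$, and add levels until the loading factor first reaches a value $L'\ge L_0/2$.
This is again a refinement.
We have $L'=L_0/2+O(\ell)$ and $\delta\le L_0/M$, so Theorem 2 applies to the refined quantizer.
By (\ref{slow}),
\[
C-C_K(L)\ge(4-o(1))\,Q(L')\,\Psi(L'/\sqrt S)=M^{-1/2+o(1)} .
\]
Thus $J(L)\ge M^{3/2-o(1)}$.

Combining the last two ranges,
\begin{align}\label{outside}
J(L)\ge(4-o(1))L_0^2\qquad\text{for }L\notin[L_0/2,2L_0].
\end{align}
Since $J(\hat L)\sim L_0^2$, the optimization is eventually confined to the first range.
That range is compact and $J$ is continuous, so a maximizer of $C_K$ exists.
The analysis of the first range now gives (\ref{main1}) and (\ref{main2}).
\end{IEEEproof}

The next result gives an estimate of $L^*$ that does not involve $\Psi$.
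It is the counterpart of (\ref{old}) for capacity.

\textbf{Corollary 1}:
\emph{Under the assumptions of Theorem 3, let $\tilde L$ be the unique positive root of}
\begin{align}\label{new}
L^2+2\ln L+2\ln(S+2L^2)-\ln\frac{18}{\pi}=4\ln(2K).
\end{align}
\emph{Then $L^*-\tilde L=O(1/\sqrt{\ln M})$.
If $S/\ln M$ tends to zero or to infinity, then also $(L^*)^2-\tilde L^2\to0$.}

\begin{IEEEproof}
Equation (\ref{new}) is equivalent to
\[
L^2+2\ln L+2\ln(1+2L^2/S)-\ln(18/\pi)=L_0^2 .
\]
The left side increases from $-\infty$ to $\infty$, and it equals $L^2+O(\ln L)$ for large $L$, uniformly in $S\ge s_0$.
So the root is unique and $\tilde L\sim L_0$.
Comparison with (\ref{Lhat}) gives
\[
\hat L^2-\tilde L^2=2\ln\big((1+2b^2)\Psi(b)\big)+o(1),\qquad b=L_0/\sqrt S .
\]
Both claims follow from Theorems 1 and 3.
\end{IEEEproof}

\subsection{The Cost of the Standard Architecture}

To compare capacity with the GMI, we need the GMI optimum to the precision of Theorem 3.
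The expansion below agrees with (\ref{old}) and with the identification of the GMI and MSE optima in \cite{ZPZ2}.
We prove it because the comparison requires an error $o(1)$ in $L^2$, which is finer than the error $o(1)$ in $L$ stated in \cite[Theorem 5]{ZPZ}.

\textbf{Lemma 6}:
\emph{As $K\to\infty$, every maximizer $L_{\rm G}$ of $I_{\rm GMI}(L)$ satisfies}
\begin{align}\label{LG}
L_{\rm G}^2=4\ln(2K)-3\ln\big(4\ln(2K)\big)+\ln\frac{18}{\pi}+o(1),\qquad
\gamma(L_{\rm G})=\frac{L_{\rm G}^2+2+o(1)}{12K^2}.
\end{align}

\begin{IEEEproof}
By (\ref{gmi}), we must minimize $\gamma$, which does not depend on $S$.
We may thus take $S=1$ (and $s_0\le1$), so that $M=2K$.
Since $\gamma\ge\ln(1+\gamma)\ge C-C_K(L)$, (\ref{outside}) gives $12K^2\gamma(L)\ge(4-o(1))L_0^2$ outside $[L_0/2,2L_0]$.

Inside this interval, let $\Delta=q_\ell(G)-G$, $\mu_1=\E[G\Delta]$ and $\mu_2=\E\Delta^2$.
Then
\[
\gamma=\frac{\mu_2-\mu_1^2}{1+2\mu_1+\mu_2}.
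\]
On each inner cell, $\phi$ varies by a factor of at most $e^{\ell L}$.
The inner cells therefore contribute $(\ell^2/12)(1+O(\ell L+Q(\lambda)))$ to $\mu_2$.
They contribute $O(\ell^2L)$ to $\mu_1$, because $q_\ell(t)-t$ integrates to zero over each of them and $t\phi(t)$ is Lipschitz.

Conditionally on $|G|>\lambda$, the variable $\lambda(|G|-\lambda)$ converges, with all its moments, to a unit exponential variable.
Since $\ell\lambda\to0$, the overload cells contribute $(4+o(1))Q(\lambda)/\lambda^2$ to $\mu_2$ and $O(Q(\lambda))$ to $\mu_1$.
Hence
\[
\gamma(L)=\frac{\ell^2}{12}\big(1+o(L^{-2})\big)+\frac{4\phi(L)}{L^3}(1+o(1)).
\]

Put $\hat L_{\rm G}^2=L_0^2-6\ln L_0+\ln(18/\pi)$ and $x=L^2-\hat L_{\rm G}^2$.
Then $\phi(\hat L_{\rm G})=L_0^3/(24K^2)$, and so
\[
12K^2\gamma(L)=\hat L_{\rm G}^2+x+2(L_0/L)^3e^{-x/2}(1+o(1))+o(1).
\]
This has the form (\ref{profile}), and the same minimization proves (\ref{LG}).
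\end{IEEEproof}

\textbf{Theorem 4}:
\emph{Under the assumptions of Theorem 3, let $I_{\rm GMI}^*=\max_LI_{\rm GMI}(L)$.
Then}
\begin{align}\label{iff}
\frac{C-I_{\rm GMI}^*}{C-C_K^*}\to1\quad\text{\emph{if and only if}}\quad\frac{\ln S}{\ln K}\to0 .
\end{align}
\emph{If $S=o(\ln K)$, and in particular if $S$ is fixed, then}
\begin{align}\label{gap}
L_{\rm G}^2-(L^*)^2\to2\ln2,\qquad
C_K^*-I_{\rm GMI}^*=\big(\ln2+o(1)\big)\frac{S}{6K^2}.
\end{align}

\begin{IEEEproof}
The assumptions imply $K\to\infty$.
By Theorem 3 and Lemma 6,
\[
C-C_K^*\sim\frac{S\ln M}{3K^2}\to0,\qquad \gamma(L_{\rm G})S\sim\frac{S\ln(2K)}{3K^2}.
\]
Either condition in (\ref{iff}) forces $\gamma(L_{\rm G})S\to0$.
The ratio in (\ref{iff}) is then asymptotic to $\ln(2K)/\ln M$, which tends to one exactly when $\ln S/\ln K\to0$.
This proves (\ref{iff}).

If $S=o(\ln K)$, then $\ln M\sim\ln(2K)$ and $L_0/\sqrt S\to\infty$.
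By Theorem 1, $\Psi(L_0/\sqrt S)\sim S/(2L_0^2)$.
Substitution into (\ref{Lhat}) gives
\[
\hat L^2=4\ln(2K)-3\ln\big(4\ln(2K)\big)+\ln\frac{18}{\pi}-2\ln2+o(1),
\]
which proves the first limit in (\ref{gap}).
Moreover, $(\gamma(L_{\rm G})S)^2=o(S/K^2)$, so
\[
C-I_{\rm GMI}^*=\frac{S\,(L_{\rm G}^2+2+o(1))}{12K^2}.
\]
Subtracting (\ref{main2}), in which $3M^2=12K^2/S$, completes the proof.
\end{IEEEproof}

When $S=o(\ln K)$, Lemmas 1 and 5 show that the Gaussian input already attains (\ref{main2}).
The gap in (\ref{gap}) can therefore be closed to this order by changing only the decoder and the gain.

\section{Conclusion}

For an SNR bounded away from zero and $2K/\sqrt{\mathsf{SNR}}\to\infty$, we have determined the loading factor that maximizes capacity and the loss that remains at this optimum.
In contrast to the GMI optimum, the capacity optimum depends on the SNR, and it scales like $2\sqrt{\ln(2K/\sqrt{\mathsf{SNR}})}$.
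In this regime, the Gaussian codebook with nearest neighbor decoding has a first-order optimal loss exactly when the SNR grows more slowly than every positive power of $K$.

The results are asymptotic, and we do not have a closed form for $\Psi$ between its two limits.
They do not cover bounded $2K/\sqrt{\mathsf{SNR}}$, or vanishing SNR, where flash signaling with distant thresholds becomes relevant \cite{KL13}.
These regimes, and receivers with several antennas, are natural subjects for further study.

\end{document}
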